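# The Demonstration–Interaction Trade-off of Model-Based Imitation Learning, With or Without Expert Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation of an arbitrary expert from $N$ demonstrations and $K$ reward-free episodes, given a reward class $\mathcal R$ and a realizable model class $\mathcal P$. The known second-order guarantee for this problem requires $\mathcal P$ to have small eluder dimension, a condition under which reinforcement learning is already tractable without an expert. We remove this condition, and we do not need to see the expert's actions. Let $\sigma^2$ bound the variance of the expert's return. For every finite model class, an $\epsilon$-optimal imitator can be learned from $N\gtrsim(1+\sigma^2/\epsilon^2)\log|\mathcal R|+1/\epsilon$ state-only demonstrations and

$$K=O\Big(|\mathcal A|\log|\mathcal P|\Big(\frac{\sigma^2}{\epsilon^2}+\frac1\epsilon\Big)\Big)\cdot|\mathcal P|^{O(1/(\epsilon N))}$$

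episodes. The horizon does not appear, even logarithmically. If actions are demonstrated, the factor $|\mathcal A|$ disappears. Lower bounds show that the exponent $1/(\epsilon N)$ has the right order, and that the first factor is optimal for state-only data up to $\log|\mathcal A|$. As a consequence, for $N\gtrsim\log|\mathcal R|$ and $(|\mathcal A|N)^4\le K\le|\mathcal P|$, the minimax imitation gap is $\min\{1,\ \sigma\sqrt{\log|\mathcal R|/N}+\log|\mathcal P|/(N\log K)\}$ up to universal constants.

## 1 Introduction

An imitation learner has two sources of data. Demonstrations show where a good policy goes, and interaction with the environment shows what actions do. Behavioral cloning (BC) uses only the first source and needs a class that contains the expert's policy (Foster et al., 2024a). Adversarial imitation learning (AIL) uses both. It needs no model of the expert, because it only tries to match the expert's return on a class of rewards (Syed and Schapire, 2007; Ho and Ermon, 2016).

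Li, Zhou and Zhang (2025) asked for a tight account of what interaction contributes. Their algorithm MB-AIL uses about $\sigma^2\log|\mathcal R|/\epsilon^2$ demonstrations and $\sigma_{\max}^2d_E\log|\mathcal P|/\epsilon^2$ episodes. Here $d_E$ is the eluder dimension of the model class, and $\sigma^2_{\max}$ is the largest return variance over policies. This interaction cost is that of reinforcement learning (RL) from scratch, and $d_E$ can be as large as $|\mathcal P|-1$ even with two actions. Their lower bound on interaction, in contrast, decays like $e^{-N}$. The two bounds leave the following question open:

<p align="center"><em>For a general model class, how much interaction is still needed after N demonstrations?</em></p>

We answer this question with an algorithm, `GuidedIL`, and with lower bounds. The contributions are as follows.

- **An upper bound for every model class** (Theorem 5.1). Once $N\gtrsim\log|\mathcal P|/\epsilon$, the interaction cost is that of a contextual bandit, namely $O(|\mathcal A|\log|\mathcal P|(\sigma^2/\epsilon^2+1/\epsilon))$. This holds for any horizon, any expert and state-only demonstrations. Only the expert's variance enters. With fewer demonstrations the cost is multiplied by $|\mathcal P|^{O(1/(\epsilon N))}$.
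- **Lower bounds for both factors** (Theorem 5.6). With state-only data the contextual bandit cost is necessary, up to $\log|\mathcal A|$, however large $N$ is. With or without actions, $|\mathcal P|^{\Omega(1/(\epsilon N))}$ episodes are necessary. Together with the upper bound, this gives the minimax gap up to universal constants over a wide range of $(N,K)$ (Corollary 5.7).
- **Exploration from a law on state paths.** We give a local exploration rule that competes with every policy whose state paths are close to a given law in a Rényi-type divergence. The given law contains no actions and need not be achievable by any policy.

The results are statistical. The algorithm is explicit, but it is not computationally efficient.

**Notation.** For a distribution $p$ and a function $f$ we write $pf=\mathbb E_p f$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants only. For $\alpha\in(0,1/2]$ let

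$$D_\alpha(p,t)=1-\sum_i p_i^{1-\alpha}t_i^{\alpha},\qquad \mathbb H^2(p,t)=D_{1/2}(p,t)=\tfrac12\sum_i(\sqrt{p_i}-\sqrt{t_i})^2 .$$

Each $D_\alpha$ is jointly convex, and $\mathbb H$ is a metric.

## 2 Related Works

**Imitation with function approximation.** The online guarantees of Xu et al. (2024), Li et al. (2025) and Zhou et al. (2026) depend on eluder-type dimensions. The last of these concerns a regularized objective. The second-order analysis of Li et al. builds on Wang et al. (2025). Demonstrations *with actions* are known to remove the need for exploration when there are enough of them to fit the dynamics along the expert's trajectories (Abbeel and Ng, 2005; Ross and Bagnell, 2012; Chang et al., 2021). That argument does not apply when actions are hidden or demonstrations are few. Viano et al. (2026) study a different kind of interaction, in which the learner queries the expert.

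**Imitation from observation.** FAIL (Sun et al., 2019) is the closest result without an exploration assumption. It assumes that the expert's policy and value function are realizable, and its cost is polynomial in the horizon. Its main bound also includes an inherent Bellman error, and the paper studies a model-based extension. Song et al. (2024) treat hybrid RL with state-only data that the policy class can produce. MobILE (Kidambi et al., 2021) is model-based, but it explores by optimism and pays an information gain. Kidambi et al. also show that hidden actions force some exploration. Exploration guided by video models has been studied empirically (Ryu et al., 2026).

**Logarithmic returns to repeated attempts.** A factor $1/\log k$ appears when the learner may submit $k$ answers at test time (Joshi et al., 2025; Chakraborty and Ma, 2026), and in coverage bounds for pre-training (Chen et al., 2025). Our factor $1/\log K$ has a similar origin. Here, however, the attempts are training episodes in an unknown stochastic MDP, and the output is a single policy.

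**Techniques.** Our guide is a Rényi version of the robust universal estimator of Appel and Kosoy (2025), from which we also take the auxiliary uniform hypothesis. The exploration rule is related to inverse gap weighting (Foster and Rakhlin, 2020), and its existence proof uses probability matching and minimax duality (Russo and Van Roy, 2016; Foster et al., 2021). We also use tempered posteriors (Zhang, 2006), metric medians (Hsu and Sabato, 2016) and total sensitivity (Langberg and Schulman, 2010). Hellinger chain inequalities without a horizon factor appear in Jayram (2009) and Foster et al. (2024b).

**Table 1.** Leading terms for returns in $[0,1]$. Here $\ell_{\mathcal F}$ is the log-size of a class $\mathcal F$, and $A$ is the number of actions.

| Result | Actions shown | Extra assumption | Demonstrations | Interaction |
|---|---|---|---|---|
| BC (Foster et al., 2024a) | yes | expert in $\Pi$ | $\tilde O(\sigma^2\ell_\Pi/\epsilon^2)$ | none |
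| FAIL (Sun et al., 2019) | no | expert in $\Pi$, complete $\mathcal F$ | $\mathrm{poly}(H)A(\ell_\Pi+\ell_{\mathcal F})/\epsilon^2$ | same order |
| MB-AIL (Li et al., 2025) | yes | small $d_E$ | $\tilde O(\sigma^2\ell_{\mathcal R}/\epsilon^2)$ | $\tilde O(\sigma_{\max}^2d_E\ell_{\mathcal P}/\epsilon^2)$ |
| **Theorem 5.1** | no | none | $O(\sigma^2\ell_{\mathcal R}/\epsilon^2)$ | $O(A\sigma^2\ell_{\mathcal P}/\epsilon^2)\,e^{O(\ell_{\mathcal P}/(\epsilon N))}$ |
| **Corollary 5.2** | yes | none | $O(\sigma^2\ell_{\mathcal R}/\epsilon^2)$ | $O(\sigma^2\ell_{\mathcal P}/\epsilon^2)\,e^{O(\ell_{\mathcal P}/(\epsilon N))}$ |
| **Theorem 5.6(b)** | no | | any number | $\Omega(A\sigma^2\ell_{\mathcal P}/(\epsilon^2\log A))$ |
| **Theorem 5.6(a),(c)** | either | | $\Omega(\sigma^2\ell_{\mathcal R}/\epsilon^2)$ | $e^{\Omega(\ell_{\mathcal P}/(\epsilon N))}$ |

## 3 Preliminaries

**Episodic MDPs.** The state space $\mathcal S$ and the action space $\mathcal A$ are finite. An episode starts at a fixed state $s_1$ and has $H$ steps, with $s_{h+1}\sim P^\star(\cdot|s_h,a_h)$. A *history* is a state sequence $x_h=(s_1,\dots,s_h)$, and $xs'$ denotes the history $x$ extended by $s'$. A history of length $H+1$ is a *path* $\tau$.

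Policies may be randomized and may depend on all past states and actions. A policy is *plain* if it is a map $x\mapsto\pi_x\in\Delta(\mathcal A)$ on histories. Let $Q^{P,\pi}$ be the law of the path under a kernel $P$ and a policy $\pi$. Put $Q^\pi=Q^{P^\star,\pi}$ and $\mathcal C_P=\{Q^{P,\pi}:\pi\text{ a policy}\}$.

The probabilities $\mu(x,a)=\Pr(x_h=x,a_h=a)$ satisfy linear flow equations. Conversely, each nonnegative solution is realized by the plain policy $\pi_x\propto\mu(x,\cdot)$. Hence $\mathcal C_P$ is a convex polytope, and plain policies generate all of it.

For a path law $Q$, let $Q_x$ be the law of the next state given $x$, and write $Q_xF=\sum_{s'}Q_x(s')F(xs')$. If $Q$ comes from a plain policy, we take $Q_x=\sum_a\pi_x(a)P(\cdot|s,a)$ at every history $x$ ending in $s$. Otherwise $Q_x$ is arbitrary at histories of probability zero.

**Online adversarial imitation learning.** A reward $r\in\mathcal R$ is any function from paths to $[0,1]$. This includes sums of per-step rewards with total at most one. The expert $\pi^E$ is an arbitrary policy, with path law $Q^E$. The learner receives $N$ independent paths from $Q^E$, runs $K$ episodes without seeing rewards, and outputs a policy $\bar\pi$. Its error is

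$$\mathrm{Gap}(\bar\pi)=\max_{r\in\mathcal R}\big(Q^Er-Q^{\bar\pi}r\big).$$

In the *labelled* variant, which is the setting of Li et al. (2025), demonstrations include actions and rewards may depend on actions.

**Assumption 3.1.** The classes $\mathcal P$ and $\mathcal R$ are finite, and $P^\star\in\mathcal P$. The learner is given $\sigma\in[0,1/2]$ such that $\mathrm{Var}_{Q^E}(r)\le\sigma^2$ for all $r\in\mathcal R$.

Remark 5.5 treats infinite classes and unknown variance. To allow large action sets, we replace $|\mathcal A|$ by a quantity that looks at one state at a time.

**Definition 3.2 (Action dimension).** For a state $s$, let $\mathcal G_s$ be the set of functions $a\mapsto\mathbb H^2(P(\cdot|s,a),P'(\cdot|s,a))$ with $P,P'\in\mathcal P$. With the convention $0/0=0$, define

$$d=\max\Big\{1,\ \max_{s}\sup_{\rho\in\Delta(\mathcal A)}\sum_a\max_{g\in\mathcal G_s}\frac{\rho(a)g(a)}{\rho g}\Big\}.$$

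Each summand is at most one, so $d\le|\mathcal A|$ for every model class.

## 4 Guided Model-Based Imitation Learning

Given an accuracy parameter $\epsilon\in(0,1)$, set

$$\alpha=\min\Big\{\frac12,\frac{\epsilon N}{\log(|\mathcal P|+1)}\Big\},\qquad\theta=\frac{\epsilon}{\sigma^2+\epsilon},\qquad\eta=\frac{\alpha\theta}{200},\qquad n=\lfloor N/2\rfloor .$$

From now on $D=D_\alpha$.

> **Algorithm 1** (`GuidedIL`)
>
> 1. Compute a path law $T$, the *guide*, from the demonstrations (Procedure A).
> 2. For $k=1,\dots,\lfloor K/2\rfloor$:
>    - Compute a model $\bar P_k$, a policy $\pi_k$ and a value function $V_k$ (Procedure B).
>    - Compute an exploration policy $\rho_k$ from $(\bar P_k,V_k,T)$ (Procedure C).
>    - Run one episode with $\pi_k$ and one with $\rho_k$.
> 3. Output the uniform mixture $\bar\pi$ of the policies $\pi_k$.

**Procedure A. Learning a guide.** The expert is arbitrary, so we cannot afford to estimate $Q^E$. We look instead for a law that is close to *some* achievable law with returns as good as the expert's.

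From the first $n$ demonstrations, compute the median-of-means estimate $\hat m_r\in[0,1]$ of $Q^Er$, using $\lceil8\log(3|\mathcal R|/\delta)\rceil$ blocks. Define

$$f_r=\frac{r-\hat m_r}{4},\qquad\tilde r=f_r-\theta f_r^2,\qquad\mathcal K_P=\big\{Q\in\mathcal C_P:\ Q[f_r-2\theta f_r^2]\ge-\epsilon\ \text{ for all }r\in\mathcal R\big\}.$$

Each $\mathcal K_P$ is compact and convex. Let $\mathcal I$ consist of the models with $\mathcal K_P\ne\emptyset$ and one extra index $0$. The set $\mathcal K_0$ contains only the uniform law on paths.

Let $\tau_1,\dots,\tau_n$ be the next $n$ demonstrations, and start from weights $w_1\equiv1$ on $\mathcal I$. For $i=1,\dots,n$, choose a path law $T_i$ and laws $Q_{i,j}\in\mathcal K_j$ that jointly minimize

$$\sum_{j\in\mathcal I}w_i(j)\,D(Q_{i,j},T_i).\tag{1}$$

Then set $w_{i+1}(j)=w_i(j)\,\big(Q_{i,j}(\tau_i)/T_i(\tau_i)\big)^{1-\alpha}$. The guide is $T=\frac1n\sum_iT_i$.

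**Procedure B. Model and policy learning.** Let $\lambda_k(P)$ be proportional to $\prod\sqrt{P(s'|s,a)}$, where the product runs over the learner's transitions before round $k$.

For each $(s,a)$, consider the closed Hellinger balls that are centered at one of the laws $P(\cdot|s,a)$ and contain more than half of the $\lambda_k$-weight. Let $\bar P_k(\cdot|s,a)$ be the center of such a ball of smallest radius. Next solve the bilinear game

$$\omega_k=\max_{U\in\mathcal C_{\bar P_k}}\ \min_{R\in\mathrm{conv}\{\tilde r:\,r\in\mathcal R\}}UR .$$

Let $(Q^{\bar P_k,\pi_k},R_k)$ be a saddle point, with $\pi_k$ plain. Define $V_k=R_k$ on paths, and $V_k(x)=\max_a\sum_{s'}\bar P_k(s'|s,a)V_k(xs')$ at a history $x$ ending in $s$. Then $V_k(x_1)=\omega_k$ and $|V_k|\le1/2$.

**Procedure C. Exploring around the guide.** Fix a history $x$ ending in $s$. For $q\in\Delta(\mathcal A)$ put

$$\bar p_q=\sum_aq(a)\bar P_k(\cdot|s,a),\qquad\Gamma(q)=D(\bar p_q,T_x),\qquad\zeta=\min_q\Gamma(q)+\eta\,\mathrm{Var}_{s'\sim T_x}V_k(xs').$$

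At $x$, the policy $\rho_k$ plays any $\rho\in\Delta(\mathcal A)$ such that, for all $q\in\Delta(\mathcal A)$ and $g\in\mathcal G_s$,

$$D(\bar p_q,\bar p_\rho)\le3\Gamma(q)+\zeta,\qquad\quad\zeta\cdot qg\le d\,\big(3\Gamma(q)+\zeta\big)\cdot\rho g.\tag{2}$$

These constraints are convex in $\rho$, and Lemma A.8 shows that they are feasible.

The first constraint makes $\rho$ reach the next states of every action distribution that stays near the guide. The second makes $\rho$ test the model on those actions. The budget $\zeta$ is not split evenly over the $H$ steps. It is spent where the model cannot follow the guide and where the value fluctuates. This choice removes the dependence on the horizon.

## 5 Theoretical Analysis

### 5.1 Upper Bounds for `GuidedIL`

**Theorem 5.1.** *There is a universal constant $C$ with the following property. Let Assumption 3.1 hold, let $\epsilon,\delta\in(0,1)$, and suppose that*

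$$N\ge C\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\log\frac{2|\mathcal R|}{\delta}+\frac C\epsilon\log\frac2\delta,$$

$$K\ge C\,d\,\Big(\frac{\sigma^2}{\epsilon^2}+\frac1\epsilon\Big)\log\frac{2|\mathcal P|}{\delta}\cdot|\mathcal P|^{C/(\epsilon N)}.$$

*Then Algorithm 1, run on state-only demonstrations with accuracy parameter a universal constant times $\epsilon$, satisfies $\mathrm{Gap}(\bar\pi)\le\epsilon$ with probability at least $1-\delta$.*

The proof is in Appendix A. Since the horizon costs nothing, a demonstrated action can be spelled out one bit at a time. This removes the action set from the labelled problem.

**Corollary 5.2.** *In the labelled setting, the conclusion of Theorem 5.1 is achievable with $d$ replaced by $2$, for every finite action set.*

**Remark 5.3 (Comparison with MB-AIL).** Suppose $N\gtrsim\log|\mathcal P|/\epsilon$. For fixed $\sigma>0$ this requirement is of lower order in $\epsilon$ than the cost of estimating the expert's returns. Corollary 5.2 then improves the interaction bound of Li et al. (2025) in four ways:

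- It removes $d_E$.
- It replaces $\sigma_{\max}^2$ by the expert's variance.
- It removes the variance-independent $1/\epsilon^2$ term and the dependence on $\mathcal R$.
- It removes all logarithmic factors in $H$, $K$ and $N$.

When $d_E$ is small and $N\ll\log|\mathcal P|/\epsilon$, their bound can be the better one.

**Remark 5.4 (Structured actions and other guides).** Suppose each state has action features $\varphi(a)\in\mathbb R^m$ such that every $g\in\mathcal G_s$ satisfies $\varphi^\top B\varphi\le g\le\kappa\,\varphi^\top B\varphi$ for some $B\succeq0$, where $\kappa\ge1$. On the support of $\rho$ we then have $g(a)/\rho g\le\kappa\,\varphi(a)^\top(\mathbb E_\rho\varphi\varphi^\top)^+\varphi(a)$. Hence $d\le\kappa m$, however the models depend on the state.

The analysis of Procedures B and C (Lemma A.3) holds for every guide $T$. The guide may therefore also come from another source, such as a video model.

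**Remark 5.5 (Unknown variance and infinite classes).** Averaging $\frac12(r(\tau)-r(\tau'))^2$ over held-out pairs and applying the multiplicative Chernoff bound gives a valid $\sigma^2$. It is at most a constant times $\max_r\mathrm{Var}_{Q^E}(r)+\log(2|\mathcal R|/\delta)/N$. So $\sigma$ need not be known if also $N\gtrsim\log(2|\mathcal R|/\delta)/\epsilon$.

For infinite classes, replace $\mathcal R$ by a subset that covers it within $\epsilon$ in sup norm. Replace $\mathcal P$ by a subset that covers it within total variation $\delta\epsilon^2/(H(N+K))$, uniformly in $(s,a)$. By coupling, moving $P^\star$ into the cover changes the law of the data by at most $\delta$. It changes all means and variances of returns by $O(\epsilon^2)$.

### 5.2 Minimax Lower Bounds

A learner *succeeds* on $(\mathcal P,\mathcal R)$ if $\mathrm{Gap}(\bar\pi)\le\epsilon$ with probability at least $7/8$, for every $P^\star\in\mathcal P$ and every expert with variance at most $\sigma^2$. Fix $A\ge2$, $\ell_{\mathcal P}\ge\log A$, $\ell_{\mathcal R}\ge\log2$ and $\sigma\in[0,1/2]$. We call $(N,K,\epsilon)$ *achievable* if every problem with $A$ actions, $\log|\mathcal P|\le\ell_{\mathcal P}$ and $\log|\mathcal R|\le\ell_{\mathcal R}$ has a successful learner that uses $N$ demonstrations and $K$ episodes.

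**Hard instance.** The first transition leads to a uniformly random context $i\in\{1,\dots,m\}$ with probability $\mu$, and otherwise directly to a goal state. In context $i$ the agent selects one of $M$ arms. A secret arm $b_i$ leads to the goal with probability $p_1$, and every other arm does so with probability $p_0<p_1$. Otherwise the agent moves to a failure state.

There is a single reward, equal to $\gamma$ if the goal is reached and $0$ otherwise. The expert selects $b_i$, and $|\mathcal P|=M^m$. Arms are *hidden* if they are single actions. They are *visible* if they are the leaves of a known binary tree of states.

**Theorem 5.6.** *Let $0<\epsilon\le1/8$ and $N\ge1$, and suppose that $(N,K,\epsilon)$ is achievable. Then, for a universal $c>0$:*

*(a) If $\epsilon\le\sigma/16$, then $N\ge c\,\sigma^2\ell_{\mathcal R}/\epsilon^2$.*

*(b) $K\ge c\,\dfrac{A}{\log A}\,\ell_{\mathcal P}\Big(\dfrac{\sigma^2}{\epsilon^2}+\dfrac1\epsilon\Big)$.*

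*(c) If $m=\lceil64\epsilon N\rceil$ is at most $\ell_{\mathcal P}/\log2$, then $K>\frac N2\exp(\ell_{\mathcal P}/m)$.*

*Parts (a) and (c) also hold in the labelled setting.*

Part (a) is a standard Assouad argument. It supplies the factor $\log|\mathcal R|$ that is absent from the lower bound of Li et al. (2025). Let $\epsilon^\star(N,K)$ be the infimum of the achievable $\epsilon$.

**Corollary 5.7.** *There is a universal $C_0$ such that, if $N\ge C_0\ell_{\mathcal R}$ and $(AN)^4\le K\le e^{\ell_{\mathcal P}}$, then*

$$\epsilon^\star(N,K)\asymp\min\Big\{1,\ \sigma\sqrt{\frac{\ell_{\mathcal R}}N}+\frac{\ell_{\mathcal P}}{N\log K}\Big\}.$$

*In the labelled setting the same holds with $(2N)^4$ in place of $(AN)^4$.*

The proofs are in Appendix B.

**Remark 5.8 (The two roles of interaction).** Interaction first tells the learner which actions produce the demonstrated transitions. By Theorem 5.1 and part (b), this costs as much as a contextual bandit. Interaction can also stand in for demonstrations that would have shown where to go. By Theorem 5.1 and part (c), a polynomially large budget $K$ divides the $\log|\mathcal P|/\epsilon$ demonstrations needed for this by order $\log K$, and by no more in the worst case.

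**Remark 5.9 (What is tight).** Consider state-only data, with $N$ as in Theorem 5.1. If $N\gtrsim\ell_{\mathcal P}/\epsilon$, the optimal $K$ is determined up to a factor $O(\log A)$. For smaller $N$, the upper bound is a product of two factors and the lower bound is essentially their maximum. In that range $K$ is determined only up to a polynomial. For labelled data we claim optimality of the order of the exponent, but not of the prefactor.

## 6 Conclusion

Demonstrations can take the place of structural assumptions in model-based imitation learning, even when they come from an arbitrary expert and contain no actions. The remaining interaction cost is at most a contextual bandit term times $|\mathcal P|^{O(1/(\epsilon N))}$, and neither factor can be dropped. Two questions remain open: whether the product can be replaced by a sum, and whether the guide can be computed with standard estimation and planning oracles.

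## A Proof of the Upper Bounds

Throughout, $L=2^{1/\alpha}$. Thus $L\ge4$ and $1/\alpha\le L/2$. For a nonnegative function $y$ on histories, define the path function

$$\langle y\rangle=\min\Big\{1,\sum_{h=1}^Hy(x_h)\Big\}.$$

Note that $\langle cy\rangle\le c\langle y\rangle$ for $c\ge1$.

### A.1 Proof of Theorem 5.1

For a plain policy $\pi$, let $\mathbb H^2_\pi(P)$ be the squared Hellinger distance between the laws of the full state-action trajectory of $\pi$ under $P^\star$ and under $P$. The model error in round $k$ is

$$e_k=\tfrac12\sum_P\lambda_k(P)\big(\mathbb H^2_{\pi_k}(P)+\mathbb H^2_{\rho_k}(P)\big).$$

The theorem follows from three lemmas, proved in Sections A.3–A.5.

**Lemma A.1 (Guide error).** *Condition on the first $n$ demonstrations, and suppose $Q^E\in\mathcal K_{P^\star}$. With probability at least $1-\delta/3$, some $Q\in\mathcal K_{P^\star}$ satisfies*

$$D(Q,T)\le\frac{2\alpha\log(|\mathcal P|+1)+\log(3/\delta)}{n}.$$

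**Lemma A.2 (Model error).** *With probability at least $1-\delta/3$, we have $\sum_ke_k\le\log(3|\mathcal P|/\delta)$.*

**Lemma A.3 (Policy error).** *For every guide $T$, round $k$, reward $r\in\mathcal R$ and law $Q\in\mathcal K_{P^\star}$,*

$$-Q^{\pi_k}f_r\lesssim\epsilon+D(Q,T)+L^4d\,e_k/\theta .$$

*Proof of Theorem 5.1.* We show that accuracy parameter $\epsilon$ gives $\mathrm{Gap}(\bar\pi)\lesssim\epsilon$. Rescaling $\epsilon$ then proves the theorem.

By the assumption on $N$, each block of the median-of-means estimate has at least $\max\{1,4\sigma^2/\epsilon^2\}$ paths. By Chebyshev's inequality, a block mean is within $\epsilon$ of $Q^Er$ with probability at least $3/4$. Hoeffding's inequality and a union bound give $|\hat m_r-Q^Er|\le\epsilon$ for all $r$, with probability at least $1-\delta/3$. On this event,

$$Q^E[f_r-2\theta f_r^2]\ge-\frac\epsilon4-\frac{\theta(\sigma^2+\epsilon^2)}8\ge-\epsilon,$$

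so $Q^E\in\mathcal K_{P^\star}$. Also $Q^Er-Q^{\bar\pi}r\le\epsilon-4Q^{\bar\pi}f_r$.

Average Lemma A.3 over $k$, and apply Lemmas A.1 and A.2. With probability at least $1-\delta$,

$$\mathrm{Gap}(\bar\pi)\lesssim\epsilon+\frac{\alpha\log(|\mathcal P|+1)+\log(3/\delta)}{N}+\frac{L^4d\log(3|\mathcal P|/\delta)}{\theta K}.$$

The second term is $O(\epsilon)$ by the choice of $\alpha$ and the assumption on $N$. Since $\epsilon N\ge1$, we have $L^4=16^{1/\alpha}\lesssim|\mathcal P|^{3/(\epsilon N)}$. Finally $1/(\theta\epsilon)=\sigma^2/\epsilon^2+1/\epsilon$, so the third term is $O(\epsilon)$ by the assumption on $K$. ∎

### A.2 Technical Lemmas

The next lemma says that the first argument of $D$ can be changed at constant cost, while changing the second costs a factor $L$. This asymmetry keeps the constant in front of $D(Q,T)$ in Lemma A.3 independent of $\alpha$.

**Lemma A.4.** *Let $p,p',t,t'$ be distributions on a finite set, and let $V$ take values in an interval of length one. Then:*

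1. $2\alpha\,\mathbb H^2(p,t)\le D(p,t)$.
2. $D(p,t)\le2D(p',t)+8\mathbb H^2(p,p')$.
3. $D(p,t)\le10D(p,t')+16L\,\mathbb H^2(t,t')$.
4. $\mathrm{Var}_pV\le L\,\mathrm{Var}_tV+8D(p,t)$, *and* $\mathrm{Var}_tV\le2\mathrm{Var}_pV+4\mathbb H^2(p,t)$.
5. $|pV-tV|\le8D(p,t)+L^2\,\mathrm{Var}_tV$.
6. $|pV-tV|\le3\sqrt{\mathbb H^2(p,t)\,\mathrm{Var}_pV}+2\mathbb H^2(p,t)$.

*Proof.* For numbers $a,b\ge0$, let $\phi(a,b)=(1-\alpha)a+\alpha b-a^{1-\alpha}b^\alpha\ge0$. Then $D(p,t)=\sum_i\phi(p_i,t_i)$. The weighted AM–GM inequality gives $a^{1-\alpha}b^\alpha\le(1-2\alpha)a+2\alpha\sqrt{ab}$, so

$$\phi(a,b)\ge\alpha(\sqrt a-\sqrt b)^2.\tag{3}$$

This proves item 1.

For $a>0$ put $\chi=(b/a)^\alpha$. Bernoulli's inequality gives $\alpha(\chi^{1/\alpha}-1)\ge(\chi^2-1)/2$. Therefore

$$\phi(a,b)=a\big(1-\chi+\alpha(\chi^{1/\alpha}-1)\big)\ge\tfrac a2(1-\chi)^2.\tag{4}$$

In particular,

$$a\ge Lb\quad\Longrightarrow\quad a\le8\phi(a,b).\tag{5}$$

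*Item 2.* The derivative of $\phi$ with respect to $\sqrt a$ is $2(1-\alpha)\sqrt a\,(1-\chi)$. By (4), its absolute value is at most $2\sqrt{2\phi}$. So $\sqrt\phi$ is $\sqrt2$-Lipschitz in $\sqrt a$, and

$$\phi(a,b)\le2\phi(a',b)+4(\sqrt a-\sqrt{a'})^2.\tag{6}$$

Sum over coordinates.

*Item 3.* Let $\Delta=(\sqrt b-\sqrt{b'})^2$, so that $b\le2b'+2\Delta$. If $a\ge Lb'$, then (5) gives

$$\phi(a,b)\le a+\tfrac b2\le\tfrac54a+\Delta\le10\phi(a,b')+\Delta.$$

If $a<Lb'$, then $\phi(a,b')\le Lb'$. Apply (6) with $a'=ab/b'$ and use the homogeneity of $\phi$:

$$\phi(a,b)\le2\frac b{b'}\phi(a,b')+4\frac a{b'}\Delta\le4\phi(a,b')+8L\Delta.$$

Sum over coordinates.

*Item 4.* By (5), $p_i\le Lt_i+8\phi(p_i,t_i)$. Multiply by $(V_i-tV)^2\le1$ and sum. For the second claim, multiply $t_i\le2p_i+2(\sqrt{p_i}-\sqrt{t_i})^2$ by $(V_i-pV)^2$ and sum.

*Item 5.* Let $\xi=V-tV$. If $p_i\ge Lt_i$, then $|p_i-t_i||\xi_i|\le p_i\le8\phi(p_i,t_i)$. Otherwise, AM–GM and (3) give

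$$|p_i-t_i||\xi_i|\le2|\sqrt{p_i}-\sqrt{t_i}|\sqrt{Lt_i}\,|\xi_i|\le\phi(p_i,t_i)+(L/\alpha)\,t_i\xi_i^2 .$$

Sum over coordinates and use $1/\alpha\le L$.

*Item 6.* We have $|p_i-t_i|\le2\sqrt{p_i}\,|\sqrt{p_i}-\sqrt{t_i}|+(\sqrt{p_i}-\sqrt{t_i})^2$. Multiply by $|V_i-pV|\le1$, sum, and apply Cauchy–Schwarz. ∎

**Lemma A.5.** *Let $M,Y\ge0$ satisfy $pM\le1$, and suppose $MY=(t/p)^\alpha$ on the support of $p$. Then $pY\ge1-3D(p,t)$.*

*Proof.* Let $\chi=(t/p)^\alpha$, so that $p\chi=1-D(p,t)$. By Cauchy–Schwarz and (4),

$$pY\ge(p\sqrt\chi)^2=p\chi-\mathrm{Var}_p\sqrt\chi\ge p\chi-p[(1-\chi)^2]\ge1-3D(p,t).$$

The middle inequality uses $|1-\sqrt\chi|\le|1-\chi|$. ∎

**Lemma A.6.** *Let $Q$ and $T$ be laws on sequences over a finite alphabet, and let $y(x)=D(Q_x,T_x)$. Then $Q\langle y\rangle\le5D(Q,T)$.*

*Proof.* On the support of $Q$, define

$$Y=\prod_h\big(1-y(x_h)\big),\qquad M=\prod_h\frac{\big(T_{x_h}(s_{h+1})/Q_{x_h}(s_{h+1})\big)^\alpha}{1-y(x_h)},$$

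with $0/0=0$. Each factor of $M$ has conditional mean at most one, and $MY=(T/Q)^\alpha$. Lemma A.5 gives $Q[1-Y]\le3D(Q,T)$. Finally,

$$1-Y\ge1-e^{-\sum_hy(x_h)}\ge\tfrac35\langle y\rangle .\qquad∎$$

The last technical lemma adds up one-step errors. Its point is that the errors $z$ are incurred along $Q$ but paid for along another law $U$.

**Lemma A.7 (Accumulation).** *Let $Q,U$ be path laws, and let $F$ be a function on histories with values in an interval of length one. Suppose that $y,z\ge0$ and that, at every nonterminal history $x$,*

$$Q_xF-F(x)+4D(Q_x,U_x)\le y(x)+z(x).$$

*Then $QF-F(x_1)\le2\,Q\langle y\rangle+32L\,U\langle z\rangle$.*

*Proof.* Set $B_y=B_z=0$ on paths, and define recursively

$$B_y(x)=\min\{1,\ y(x)+Q_xB_y\},\qquad B_z(x)=\min\{1,\ 4z(x)/\alpha+U_xB_z\}.$$

Let $\nu$ be the first $h\le H$ with $\sum_{j\le h}y(x_j)>1$, and let $\nu=H+1$ if there is none. Iterating the recursion up to $\nu$ gives

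$$B_y(x_1)\le\mathbb E_Q\Big[\sum_{j<\nu}y(x_j)+B_y(x_\nu)\Big]\le2\,Q\langle y\rangle.$$

In the same way, $B_z(x_1)\le(8/\alpha)\,U\langle z\rangle$.

Let $\kappa=\alpha/(1-\alpha)$ and $\psi(u)=2-2(1+Lu)^{-\kappa}$. Since $2\le(1+L)^\kappa\le5$ and $L/(1+L)\ge4/5$,

$$\psi(0)=0,\qquad\psi(1)\ge1,\qquad\alpha/4\le\psi'\le4\alpha L\ \text{ on }[0,1].$$

For any function $\xi\ge1$, Hölder's inequality gives $1-D(Q_x,U_x)\le(Q_x\xi^{-\kappa})^{1-\alpha}(U_x\xi)^\alpha$. Since $(1-u)^{1/(1-\alpha)}\ge1-2u$ on $[0,1]$, it follows that

$$Q_x\xi^{-\kappa}\ge(U_x\xi)^{-\kappa}-2D(Q_x,U_x).$$

Taking $\xi=1+LB_z$ yields

$$Q_x\psi(B_z)\le\psi(U_xB_z)+4D(Q_x,U_x).\tag{7}$$

Define $G=0$ on paths and $G(x)=Q_xG+Q_xF-F(x)$. Then $G(x)$ is the expected final value of $F$ starting from $x$, minus $F(x)$. So $G\le1$.

We prove $G\le B_y+\psi(B_z)$ by backward induction. The claim is immediate on paths, and also when $B_y(x)=1$ or $B_z(x)=1$. Otherwise the induction hypothesis, the assumption and (7) give

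$$G(x)\le Q_xB_y+y(x)+\psi(U_xB_z)+z(x)\le B_y(x)+\psi(B_z(x)).$$

The last step uses $\psi'\ge\alpha/4$. At $x_1$, the bound $\psi(u)\le4\alpha Lu$ completes the proof. ∎

### A.3 Upper Bound for the Guide Error

*Proof of Lemma A.1.* Minimizing (1) is the same as maximizing $\sum_\tau F_i(\tau)T_i(\tau)^\alpha$, where $F_i=\sum_jw_i(j)Q_{i,j}^{1-\alpha}$. The index $0$ keeps a positive weight, so $F_i>0$ everywhere.

By the equality case of Hölder's inequality, optimality in $T_i$ gives $F_i=c_iT_i^{1-\alpha}$, where

$$c_i=\sum_\tau F_i(\tau)T_i(\tau)^\alpha\le\sum_jw_i(j).$$

Thus $T_i$ has full support and $\sum_jw_{i+1}(j)=c_i$. The total weight never increases, so

$$w_{n+1}(P^\star)\le|\mathcal P|+1.\tag{8}$$

Write $Q_i=Q_{i,P^\star}$ and $D_i=D(Q_i,T_i)$. If $w_i(P^\star)>0$, then $Q_i$ maximizes $\sum_\tau Q(\tau)^{1-\alpha}T_i(\tau)^\alpha$ over $\mathcal K_{P^\star}$. The derivative in the direction of $Q^E$ is therefore nonpositive. It would be $+\infty$ if $Q^E$ charged a path that $Q_i$ does not. Hence $Q^E\ll Q_i$, and

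$$Q^E\big[(T_i/Q_i)^\alpha\big]\le\sum_\tau Q_i(\tau)^{1-\alpha}T_i(\tau)^\alpha=1-D_i\le e^{-D_i}.$$

By induction, $w_i(P^\star)>0$ almost surely for all $i$.

It follows that $\prod_ie^{D_i}(T_i(\tau_i)/Q_i(\tau_i))^\alpha$ has expectation at most one. This product equals $e^{\sum_iD_i}\,w_{n+1}(P^\star)^{-\alpha/(1-\alpha)}$. By Markov's inequality and (8), with probability at least $1-\delta/3$,

$$\sum_iD_i\le2\alpha\log(|\mathcal P|+1)+\log(3/\delta).$$

Take $Q=\frac1n\sum_iQ_i\in\mathcal K_{P^\star}$ and use the joint convexity of $D$. ∎

### A.4 Upper Bound for the Model Error

*Proof of Lemma A.2.* Let $W_k=\sum_P\prod\sqrt{P(s'|s,a)/P^\star(s'|s,a)}$, where the product runs over the learner's transitions before round $k$. Then $W_1=|\mathcal P|$, and $W_k\ge1$ because of the term $P=P^\star$. The two episodes of a round are conditionally independent, so

$$\mathbb E[W_{k+1}\mid\text{past}]=W_k\sum_P\lambda_k(P)\big(1-\mathbb H^2_{\pi_k}(P)\big)\big(1-\mathbb H^2_{\rho_k}(P)\big)\le W_k(1-e_k).$$

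Hence $W_{k+1}\exp(\sum_{j\le k}e_j)$ is a supermartingale. Markov's inequality gives the claim. ∎

### A.5 Upper Bound for the Policy Error

We first check that the exploration policy exists.

**Lemma A.8.** *For every $\zeta\ge0$, the constraints (2) have a solution.*

*Proof.* Write $t=T_x$ and fix $\iota>0$. For each $q\in\Delta(\mathcal A)$ and $g\in\mathcal G_s$, the function

$$\Psi_{q,g}(\rho)=D(\bar p_q,\bar p_\rho)+\frac\zeta d\cdot\frac{qg}{\rho g+\iota}-3\Gamma(q)-\zeta$$

is continuous and convex on $\Delta(\mathcal A)$. Take finitely many pairs $(q_j,g_j)$ and probability weights $\mu_j$, and put $\rho=\sum_j\mu_jq_j$.

Apply Lemma A.5 to the laws $\mu_j\bar p_{q_j}(s')$ and $\mu_jt(s')$ on pairs $(j,s')$, with $M=(t/\bar p_\rho)^\alpha$ and $Y=(\bar p_\rho/\bar p_{q_j})^\alpha$. The mean of $M$ is $1-D(\bar p_\rho,t)\le1$. We obtain

$$\sum_j\mu_jD(\bar p_{q_j},\bar p_\rho)\le3\sum_j\mu_j\Gamma(q_j).$$

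By Definition 3.2,

$$\sum_j\mu_j\frac{q_jg_j}{\rho g_j+\iota}\le\sum_a\rho(a)\max_{g\in\mathcal G_s}\frac{g(a)}{\rho g+\iota}\le d.$$

Hence $\sum_j\mu_j\Psi_{q_j,g_j}(\rho)\le0$. By the minimax theorem, any finitely many of the functions $\Psi_{q,g}$ are nonpositive at a common point. By compactness, all of them are nonpositive at a common point $\rho_\iota$. Any limit point of $\rho_\iota$ as $\iota\to0$ satisfies (2). ∎

Next we relate the local errors of the median model to $e_k$.

**Lemma A.9.** *Let $\pi\in\{\pi_k,\rho_k\}$. For each nonterminal history $x$ ending in $s$ there is a nonnegative combination $g_x$ of functions in $\mathcal G_s$ such that*

$$\mathbb H^2\big(P^\star(\cdot|s,a),\bar P_k(\cdot|s,a)\big)\le g_x(a)\quad\text{for all }a,$$

*and the function $z(x)=\pi_xg_x$ satisfies $Q^\pi\langle z\rangle\le160\,e_k$.*

*Proof.* Let $g_{s,P}(a)=\mathbb H^2(P^\star(\cdot|s,a),P(\cdot|s,a))$. Fix $(s,a)$. Let $\varrho$ be the smallest radius for which the closed ball around $P^\star(\cdot|s,a)$ has $\lambda_k$-weight above $1/2$. The ball chosen in Procedure B has radius at most $\varrho$ and intersects this ball. So its center is within $2\varrho$ of $P^\star(\cdot|s,a)$.

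The models at distance at least $\varrho$ from $P^\star(\cdot|s,a)$ have weight at least $1/2$. Consequently, every $\mathcal B\subseteq\mathcal P$ with $\lambda_k(\mathcal B)\ge3/4$ satisfies

$$\mathbb H^2\big(P^\star(\cdot|s,a),\bar P_k(\cdot|s,a)\big)\le4\varrho^2\le16\sum_{P\in\mathcal B}\lambda_k(P)\,g_{s,P}(a).$$

Let $g_x$ be the right side, with $\mathcal B$ chosen to minimize $\pi_xg_x$.

Put $z_P(x)=\pi_xg_{s,P}$. Fix a path and let $u=\sum_P\lambda_k(P)\langle z_P\rangle$. If $u\le1/4$, the set $\mathcal B=\{P:\langle z_P\rangle<1\}$ has weight at least $3/4$. Comparing with this set at every step gives $\sum_hz(x_h)\le16u$. If $u>1/4$, then $\langle z\rangle\le1\le4u$. In both cases $\langle z\rangle\le16u$.

Lemma A.6, with $\alpha=1/2$ and alphabet $\mathcal A\times\mathcal S$, gives $Q^\pi\langle z_P\rangle\le5\,\mathbb H^2_\pi(P)$. The claim follows from the definition of $e_k$. ∎

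Let $\Phi(u)=u-\theta u^2/2$. On $[-1/2,1/2]$ we have $0\le\Phi'\le3/2$, and the range of $\Phi$ has length one. For a function $V$ and a number $V_0$ with values in $[-1/2,1/2]$,

$$p\,\Phi(V)-\Phi(V_0)=\Phi(pV)-\Phi(V_0)-\tfrac\theta2\mathrm{Var}_pV\le\tfrac32(pV-V_0)_+-\tfrac\theta2\mathrm{Var}_pV.\tag{9}$$

In the following key lemma, this negative variance term pays for the exploration budget.

**Lemma A.10 (One step).** *Fix a nonterminal history $x$ ending in $s$, and let $\rho$ satisfy (2). Write $p_q=\sum_aq(a)P^\star(\cdot|s,a)$. Let $g$ be a nonnegative combination of functions in $\mathcal G_s$ such that $\mathbb H^2(P^\star(\cdot|s,a),\bar P_k(\cdot|s,a))\le g(a)$ for all $a$. For any $q\in\Delta(\mathcal A)$, put $y=D(p_q,T_x)$ and $z=d\cdot\rho g$. Then*

$$p_q\,\Phi(V_k(x\,\cdot))-\Phi(V_k(x))+4D(p_q,p_\rho)\lesssim y+L^3z/\theta .$$

*Proof.* Write $t=T_x$, $V=V_k(x\,\cdot)$, $v=\mathrm{Var}_tV$ and $\Xi=(p_qV-V_k(x))_+$. Item numbers refer to Lemma A.4. By definition, $V_k(x)\ge\bar p_{q'}V$ for every $q'\in\Delta(\mathcal A)$. The second constraint in (2) is linear in $g$, so it holds for our $g$. We claim that

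$$\Xi\le\tfrac32\eta v+O(y+L^2z/\eta),\qquad D(p_q,\bar p_\rho)\le2\eta v+O(y+L^2z).\tag{10}$$

*Case 1: $\zeta\le48z$.* Here the model error pays for the whole budget. In particular $v\le48z/\eta$. Let $q^0$ minimize $\Gamma$, so that $\Gamma(q^0)\le\zeta$. The triangle inequality, item 1 and (2) give

$$\mathbb H^2(t,\bar p_\rho)\le\frac{D(\bar p_{q^0},t)+D(\bar p_{q^0},\bar p_\rho)}\alpha\le\frac{5\zeta}\alpha\le120Lz.$$

By item 3, $D(p_q,\bar p_\rho)\lesssim y+L^2z$. By items 5 and 6,

$$\Xi\le|p_qV-tV|+|tV-\bar p_\rho V|\le8y+L^2v+3\sqrt{120Lzv}+240Lz\lesssim y+L^2z/\eta.$$

*Case 2: $\zeta>48z$.* Here the model is accurate on $q$ as well. Let $\Gamma=\Gamma(q)$ and $\beta=\mathbb H^2(p_q,\bar p_q)$. Joint convexity and (2) give

$$\beta\le qg\le z\,(1+3\Gamma/\zeta)\le z+\Gamma/16.\tag{11}$$

By item 2, $\Gamma\le2y+8\beta\le2y+8z+\Gamma/2$. Hence $\Gamma\lesssim y+z$ and $\beta\lesssim y+z$. Since $\zeta\le\Gamma+\eta v$, item 2 and (2) give

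$$D(p_q,\bar p_\rho)\le2(3\Gamma+\zeta)+8\beta\le2\eta v+O(y+z).$$

By items 6 and 4,

$$\Xi\le|p_qV-\bar p_qV|\le3\sqrt{\beta(Lv+8y)}+2\beta\le3\sqrt{Lv\beta}+O(y+z).$$

Since $\zeta\ge\eta v$, inequality (11) gives $v\beta\le(z/\eta)(\eta v+3\Gamma)$. By AM–GM,

$$3\sqrt{Lv\beta}\le\tfrac32\big(\eta v+3\Gamma+Lz/\eta\big).$$

This proves (10) in both cases.

Joint convexity gives $\mathbb H^2(p_\rho,\bar p_\rho)\le\rho g\le z$. By item 3, $D(p_q,p_\rho)\le10D(p_q,\bar p_\rho)+16Lz$. Combined with (10), this yields

$$\tfrac32\Xi+4D(p_q,p_\rho)\le83\,\eta v+O(y+L^2z/\eta).$$

Items 4 and 1 give $v\le2\mathrm{Var}_{p_q}V+2y/\alpha$. As $\eta=\alpha\theta/200$, we get $83\,\eta v\le\frac\theta2\mathrm{Var}_{p_q}V+y$ and $1/\eta\le100L/\theta$. The lemma now follows from (9). ∎

*Proof of Lemma A.3.* Since $|f_r|\le1/4$ and $\theta\le1$, we have $\tilde r^2\le2f_r^2$. Therefore

$$\Phi(\tilde r)\ge f_r-2\theta f_r^2,\qquad\Phi(-\tilde r)\ge-f_r.\tag{12}$$

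*Step 1: the value of the game is not too small.* Represent $Q\in\mathcal K_{P^\star}$ by a plain policy $(q_x)$. Let $g_x$ and $z$ come from Lemma A.9 for the policy $\rho_k$. Apply Lemma A.10 at every history, with $q=q_x$ and $g=g_x$.

This verifies the hypothesis of Lemma A.7 for $F=\Phi(V_k)$ and $U=Q^{\rho_k}$. The two error functions are $O(1)\,D(Q_x,T_x)$ and $O(L^3d/\theta)\,z(x)$. Lemmas A.6 and A.9 then give

$$Q\,\Phi(R_k)-\Phi(\omega_k)\lesssim D(Q,T)+L^4d\,e_k/\theta.$$

By the concavity of $\Phi$, (12) and the definition of $\mathcal K_{P^\star}$, we have $Q\,\Phi(R_k)\ge\min_rQ\,\Phi(\tilde r)\ge-\epsilon$. Since $\Phi(\omega_k)\le\omega_k$,

$$-\omega_k\le\epsilon+O\big(D(Q,T)+L^4d\,e_k/\theta\big).\tag{13}$$

*Step 2: the policy $\pi_k$ attains this value in the true MDP.* Fix $r$. Let $W(x)$ be the expected value of $\tilde r$ when $\pi_k$ is run from $x$ in the model $\bar P_k$. Then $W(x_1)\ge\omega_k$.

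Now let $U=Q^{\pi_k}$, and let $z$ come from Lemma A.9 for the policy $\pi_k$. The true and modelled next-state laws at $x$ are within squared Hellinger distance $z(x)$. By (9) and item 6 of Lemma A.4,

$$U_x\Phi(-W)-\Phi(-W(x))\le\tfrac92\sqrt{z(x)\,\mathrm{Var}_{U_x}W}+3z(x)-\tfrac\theta2\mathrm{Var}_{U_x}W\le\frac{14z(x)}\theta.$$

Apply Lemma A.7 with both laws equal to $U$ and with error functions $14z/\theta$ and $0$. Together with (12) and Lemma A.9, this gives

$$-Uf_r\le U\Phi(-\tilde r)\le\Phi(-W(x_1))+O(e_k/\theta)\le-\omega_k+O(e_k/\theta).$$

Combining this with (13) proves the lemma. ∎

### A.6 Proof of Corollary 5.2

Fix a surjection from $\{0,1\}^b$ onto $\mathcal A$, with $b\ge1$. Build an MDP with two actions and horizon $bH$. Its state records the current original state, the previous original action, and the bits chosen so far in the current step. Each new action appends a bit. The $b$-th bit executes the encoded action and clears the string.

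A path of the new MDP determines the state-action trajectory of the original MDP. So rewards carry over with the same means and variances. A labelled demonstration becomes a state-only demonstration once we fix one code for each action. Each $P\in\mathcal P$ gives one new kernel, and one original episode simulates one new episode. The new class has action dimension at most $2$, so Theorem 5.1 applies. ∎

## B Proof of the Lower Bounds

### B.1 Technical Lemmas

If $X\in[0,1]$ and $\mathbb EX\ge1/4$, then $\Pr(X>1/8)\ge1/7$. So no learner succeeds if, under some prior on instances, every learner satisfies

$$\mathrm{Gap}(\bar\pi)\ge8\epsilon X\quad\text{for some }X\in[0,1]\text{ with }\mathbb EX\ge1/4.\tag{14}$$

In the constructions below, unused actions duplicate used ones, and final states are absorbing.

Consider the hard instance of Section 5.2. Fix a context $i$ and the secret arms of the other contexts. Let $\mathbb P_j$ be the law of the data and the output when $b_i=j$. Let $\mathbb P_0$ be the law when the demonstrations are generated with $b_i=1$, but all arms of context $i$ succeed with probability $p_0$ during interaction. We extend the learner arbitrarily to data that are impossible under $\mathcal P$.

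Let $K_j$ be the number of the learner's episodes that select arm $j$ in context $i$. Then $\sum_j\mathbb E_0K_j=K\mu/m$.

**Lemma B.1.** *Suppose $M\ge2$ and $\mu\gamma(p_1-p_0)=8\epsilon$. Suppose also that $\frac1M\sum_j\mathrm{TV}(\mathbb P_j,\mathbb P_0)\le1/4$ for every $i$ and every choice of the other secret arms. Then the learner does not succeed.*

*Proof.* Let $\bar\pi_i(j)$ be the probability that the output selects arm $j$ in context $i$. The dynamics before this selection are known, so $\bar\pi_i$ is a function of the output alone. We have $\mathrm{Gap}(\bar\pi)=8\epsilon X$, where $X=\frac1m\sum_i(1-\bar\pi_i(b_i))$. Moreover,

$$\frac1M\sum_j\mathbb E_j\bar\pi_i(j)\le\frac1M\sum_j\mathbb E_0\bar\pi_i(j)+\frac14=\frac1M+\frac14\le\frac34.$$

So (14) holds under the uniform prior on $b$. ∎

### B.2 Proof of Theorem 5.6

*Part (a).* Let $m=\lfloor\ell_{\mathcal R}/\log2\rfloor$ and $\Delta=8\epsilon/\sigma\le1/2$. The dynamics are known. The agent reaches a uniform context $i\in\{1,\dots,m\}$, picks a sign $\xi$, and moves to the state $(i,\xi)$.

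For $v\in\{\pm1\}^m$, the reward $r_v$ equals $\frac12+\sigma v_i\xi$. Every such reward has variance at most $\sigma^2$. The expert's sign in context $i$ has mean $\Delta b_i$, where $b$ is uniform on $\{\pm1\}^m$.

Let $u_i$ be the mean sign of the output policy in context $i$, and let $X$ be the fraction of contexts with $b_iu_i\le0$. Then

$$\mathrm{Gap}(\bar\pi)=\frac\sigma m\sum_i|\Delta b_i-u_i|\ge8\epsilon X.$$

Interaction carries no information about $b$. Flipping $b_i$ changes the law of the demonstrations by KL divergence

$$\frac Nm\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{3N\Delta^2}m.$$

If $N\le m/(6\Delta^2)$, Pinsker's inequality bounds the total variation distance by $1/2$. Then $\Pr(b_iu_i\le0)\ge1/4$ for each $i$, and (14) holds. Hence $N>m\sigma^2/(384\epsilon^2)$.

*Part (b).* Use hidden arms, with $M=A$ and $m=\lfloor\ell_{\mathcal P}/\log A\rfloor$. The law of the demonstrations does not depend on $b$.

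First take $(\mu,\gamma,p_1,p_0)=(8\epsilon,1,1,0)$. The expert's return is always $1$, so its variance is zero. The laws $\mathbb P_j$ and $\mathbb P_0$ can be coupled to agree unless $K_j\ge1$. The average total variation distance is therefore at most $8\epsilon K/(mA)$. By Lemma B.1, $K>mA/(32\epsilon)$.

If $\epsilon>\sigma/16$, then $\sigma^2/\epsilon^2\le8/\epsilon$, and we are done. Otherwise let $\Delta=4\epsilon/\sigma\le1/4$, and take $(\mu,\gamma,p_1,p_0)=(1,2\sigma,\frac12+\Delta,\frac12)$. The expert's variance is at most $\sigma^2$.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\Delta^2\,\mathbb E_0K_j$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\sqrt{2\Delta^2K/(mA)}$. By Lemma B.1, $K>mA\sigma^2/(512\epsilon^2)$.

*Part (c).* Use visible arms, with

$$m=\lceil64\epsilon N\rceil,\qquad M=2^{\lfloor\ell_{\mathcal P}/(m\log2)\rfloor}\ge2,\qquad(\mu,\gamma,p_1,p_0)=(8\epsilon,1,1,0).$$

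Then $\log|\mathcal P|\le\ell_{\mathcal P}$, and the expert's variance is zero. The laws $\mathbb P_j$ and $\mathbb P_0$ can be coupled to agree unless a demonstration visits context $i$ or $K_j\ge1$. The average total variation distance is therefore at most

$$\frac{8\epsilon N}m+\frac{8\epsilon K}{mM}\le\frac18+\frac K{8NM}.$$

By Lemma B.1, $K>NM\ge\frac N2e^{\ell_{\mathcal P}/m}$.

In parts (a) and (c), the path determines the expert's actions. These parts therefore also hold in the labelled setting. ∎

### B.3 Proof of Corollary 5.7

*Upper bound.* Let $\epsilon=C'\big(\sigma\sqrt{\ell_{\mathcal R}/N}+\ell_{\mathcal P}/(N\log K)\big)$ for a large constant $C'$. We may assume $\epsilon<1$. Since $\ell_{\mathcal P}\ge\log K$, we have $\epsilon N\ge C'$. For large $C_0$ and $C'$, the condition on $N$ in Theorem 5.1 holds with $\delta=1/8$.

We also have $\ell_{\mathcal P}\le\epsilon N\log K/C'$. For $C'\ge4C$, the number of episodes that Theorem 5.1 requires is at most a constant times

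$$A\,\ell_{\mathcal P}\,\epsilon^{-2}K^{C/C'}\le\frac{AN^2K^{1/4}\log K}{C'^2}\le\frac{4K}{C'^2}.$$

Here we used $AN^2\le K^{1/2}$ and $\log K\le4K^{1/4}$. So $K$ episodes suffice when $C'$ is large. In the labelled setting, use Corollary 5.2 and replace $A$ by $2$.

*Lower bound.* Take $C_0\ge3$, so that $N\ge\max\{2,\ell_{\mathcal R}\}$. Theorem 5.6(a) gives $\epsilon^\star\gtrsim\sigma\sqrt{\ell_{\mathcal R}/N}$.

Suppose an achievable $\epsilon\le1/8$ satisfied $64\epsilon N\le\lfloor\ell_{\mathcal P}/\log K\rfloor$. Then $m=\lceil64\epsilon N\rceil\le\ell_{\mathcal P}/\log K$, and Theorem 5.6(c) would give $K>NK/2\ge K$, which is impossible. Since $\ell_{\mathcal P}/\log K\ge1$, we conclude that

$$\epsilon^\star\ge\min\Big\{\frac18,\ \frac{\ell_{\mathcal P}}{128\,N\log K}\Big\}.$$

The two lower bounds together prove the corollary. ∎
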